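# Horizon-Free Error Bounds of Exact Order in Resilient State Estimation for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the accuracy of the convex state estimator studied by Kircher, Bako, Blanco and Benallouch for observable LTI systems. The estimator combines a quadratic process loss of weight $\lambda$ with an $\ell_1$ measurement loss. Their error bound sums the noise over the horizon, and it requires fewer outliers in total than half the number of sensors. We replace the sum by a maximal time average, and the hypothesis by a positive-margin condition which is also necessary for resilience. Fix the margin, let the process and dense measurement noises be bounded by $\omega$ and $\varepsilon$, and allow outliers at $r$ instants. If the horizon $T$ exceeds a constant multiple of $r$, the worst-case error has exact order $\varepsilon+\omega\min(\lambda\omega,T^m)+r^{2m}/\lambda$, where $m$ is the size of the largest Jordan block on the unit circle. The choice $\lambda=r^m/\omega$ gives $\varepsilon+r^m\omega$, an order which no estimator improves. Finally, tapering the measurement loss removes the margin condition, except for the states within $O(r)$ steps of the ends of the horizon. All constants depend only on the system and the margin.

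## I. Introduction

The subject of this work is the reconstruction of a state trajectory from measurements of which some are arbitrarily wrong. Such errors occur in cyber-physical systems when a sensor fails or a transmission is attacked. An estimator is resilient if its error stays bounded whatever their amplitude. On long records, one also needs to know how the bound depends on the horizon and on the number of outliers.

One group of results assumes that the attacked sensors form a fixed set. It covers exact decoding [4], error bounds under dense noise [5], [6], and banks of observers with time-uniform guarantees [7]. A second group lets the outliers move in time. Randomly timed corruptions are treated in [8], recursive observers in [9], and a moving-horizon scheme with a local guarantee in [10].

The closest work is that of Kircher, Bako, Blanco and Benallouch [1], who proved a deterministic bound for a version of the $\ell_1$-Laplace smoother of [3]. Their subsequent paper [2] covers time-varying systems and other losses. In both papers the main bound involves the noise accumulated over the whole horizon. Moreover, the hypothesis of [1] fails for a single-output system as soon as there is one outlier (Section III-B). Minimax rates under adversarial samples are known in nonparametric regression [11]. To our knowledge, the order of the worst-case error of the present estimator has not been determined.

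The contribution consists of three results for observable systems.

- Theorem 1 bounds the error at each instant by a maximal average of the disturbances, under a margin condition on the outlier locations. Up to a constant, it contains the main theorem of [1].
- Theorem 2 gives matching upper and lower bounds for a fixed margin, bounded dense noise and horizons longer than a constant multiple of $r$. In that setting the tuned estimator is minimax optimal up to a constant.
- Theorem 3 shows that explicit weights give the same tuned error bound away from the ends of the horizon, wherever the $r$ corrupted instants lie.

The margin condition is the nullspace property of $\ell_1$ decoding [12], [13]. The proofs borrow local energy inequalities, iteration over scales and Widman's hole-filling device from elliptic regularity theory [14]. The specific difficulty here is that Jordan blocks of different sizes evolve on different time scales.

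**Outline.** Section II sets up the problem. Section III contains the technical tools and the three theorems. Section IV works out two examples and Section V concludes. Two lemmas are proved in the Appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm and for cardinality. Intervals are sets of consecutive integers, and $\langle g\rangle_J=|J|^{-1}\sum_{t\in J}g_t$. The letters $K,c$ denote positive constants which may change from line to line. They depend only on the system matrices and on the margin $\gamma$ defined below. The relation $a\lesssim b$ means $a\le Kb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## II. The Estimation Problem

On the horizon $\mathcal T=\{0,\dots,T-1\}$, the data are generated by

$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+f_t,\tag{1}$$

with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^{n_y}$. Throughout, $(A,C)$ is observable and $T\ge n$. The rows of $C$ are $c_i^\top$, and we set $w_{T-1}=0$.

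Let $\Lambda\subset\{1,\dots,n_y\}\times\mathcal T$ be a set of entries regarded as outliers. It is unknown to the estimator, and $f_{it}$ is arbitrary on it. An instant $t$ is *corrupted* if $(i,t)\in\Lambda$ for some $i$. The remaining measurement noise is measured by

$$v_t=\sum_{i:(i,t)\notin\Lambda}|f_{it}|.$$

Some statements assume in addition that

$$|w_t|\le\omega\ \text{ for all }t,\qquad |f_{it}|\le\varepsilon\ \text{ for all }(i,t)\notin\Lambda.\tag{2}$$

**Problem.** Given an estimate $\hat X=(\hat x_0\cdots\hat x_{T-1})$, we seek bounds on $e_t=\hat x_t-x_t$ which do not involve the values of the outliers and whose constants do not depend on $T$. We also ask whether another estimator could do better.

## III. Resilience of the Optimization-Based Estimator

For $\lambda>0$ and weights $\tau_t\in(0,1]$, let

$$F(Z)=\lambda\sum_{t=0}^{T-2}|z_{t+1}-Az_t|^2+\sum_{t\in\mathcal T}\tau_t\|y_t-Cz_t\|_1.\tag{3}$$

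This convex function is coercive by observability. The estimator $\Psi$ of [1] returns its minimizers for $\tau\equiv1$. Other weights are needed only for Section III-D.

For comparison, we recall the main theorem of [1]. Take $\Lambda=\{(i,t):|f_{it}|>\varepsilon\}$, $r=|\Lambda|$ and

$$p_r=\sup_{Z\ne0}\ \max_{|\Lambda'|=r}\ \frac{\sum_{(i,t)\in\Lambda'}|c_i^\top z_t|}{\frac\lambda2\sum_t|z_{t+1}-Az_t|^2+\sum_t\|Cz_t\|_1}.$$

If $p_r<1/2$, then

$$\|\hat X-X\|\le h\left(\frac{2\sum_t(\lambda|w_t|^2+v_t)}{D(1-2p_r)}\right),\qquad h(\alpha)=\max(\alpha,\sqrt\alpha),\tag{4}$$

where $D$ is the minimum of the denominator in $p_r$ over $\|Z\|=1$.

### A. Preliminaries

Let $m$ be the largest size of a complex Jordan block of $A$ whose eigenvalue has modulus one, with $m=0$ if there is none. Fix a real $A$-invariant decomposition

$$\mathbb R^n=V_-\oplus V_+\oplus V_1\oplus\dots\oplus V_m.$$

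Here $V_-$ and $V_+$ are the stable and unstable subspaces, and $V_k$ collects the unit-circle blocks of size $k$. The associated projections are $\Pi_-,\Pi_+,\Pi_k$. Negative powers of $A$ are taken on the relevant subspace. Fix $\rho\in(0,1)$ such that $\|A^j\Pi_-\|+\|A^{-j}\Pi_+\|\lesssim\rho^j$ for $j\ge0$.

A *free trajectory* is a solution of $\zeta_{t+1}=A\zeta_t$. It is *neutral* if it lies in $V_1\oplus\dots\oplus V_m$. Applying observability on windows of $n$ instants gives, for every free trajectory,

$$\sum_{t\in J}|\zeta_t|\lesssim\sum_{t\in J}\|C\zeta_t\|_1\qquad\text{for every interval }J\text{ with }|J|\ge n.\tag{5}$$

**Lemma 1 (Unit-circle modes).** *Let $J=[a,a+\ell)$ and $1\le k\le m$. Suppose that, for $t\in J$,*

$$z_{t+1}=Az_t+d_t,\qquad q_t=A^\top q_{t+1}-C^\top u_t,\qquad\|u_t\|_\infty\le1.$$

*Put $P=\langle|\Pi_kz_t|\rangle_J+\ell^k\langle|d_t|\rangle_J$ and $Q=\langle|\Pi_k^\top q_{t+1}|\rangle_J+\ell^k$. Then, for $t\in[a,a+\ell]$,*

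$$|\Pi_kz_t|\lesssim P,\qquad|\Pi_k^\top q_t|\lesssim Q,\qquad|q_t^\top\Pi_kz_t|\lesssim\ell^{1-k}PQ.$$

*Proof.* Write $z$ in a complex Jordan basis and $q$ in the dual basis. The recursions and the product split along the blocks. It therefore suffices to treat one block $\mu I+U$ of size $k$, where $|\mu|=1$ and $U$ is the upper shift.

Let $\Delta=\operatorname{diag}(1,\ell,\dots,\ell^{k-1})$. The first $\ell$ powers of $\Delta(\mu I+U)\Delta^{-1}=\mu I+U/\ell$ have norm at most $3$. Let $\zeta$ be the free trajectory with $\zeta_a=z_a$, and put $\xi=\Delta z_a$. Then

$$|\Delta\zeta_t|\le3|\xi|,\qquad|\Delta(z_t-\zeta_t)|\lesssim\ell^k\langle|d|\rangle_J.$$

The first coordinate of $\zeta_{a+j}$ is $\mu^j\sum_{i<k}\binom ji(\mu\ell)^{-i}\xi_{i+1}$. The average of its modulus over $0\le j<\ell$ equals

$$\int_0^1\Big|\sum_{i<k}\frac{(x/\mu)^i}{i!}\xi_{i+1}\Big|\,dx+O(|\xi|/\ell).$$

The integral is a norm of $\xi$, so $|\xi|\lesssim\langle|\zeta|\rangle_J$ for large $\ell$. For bounded $\ell$, this inequality follows from the term $|\zeta_a|$ alone. Hence $|\Delta z_t|\lesssim P$.

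After reversing time and the order of the coordinates, $q$ obeys a recursion of the same form with bounded input. Thus $|\ell^{k-1}\Delta^{-1}q_t|\lesssim Q$, and the three inequalities follow. ∎

To compare the reliable entries with the outliers, define

$$N_t(z)=\sum_{i:(i,t)\notin\Lambda}|c_i^\top z|-\sum_{i:(i,t)\in\Lambda}|c_i^\top z|.$$

**Definition 1 (Margin and partitions).** Let $0<\gamma\le1/2$. The set $\Lambda$ has *margin* $\gamma$ if

$$\sum_{t\in J}N_t(\zeta_t)\ge\gamma\sum_{t\in J}\|C\zeta_t\|_1\tag{6}$$

holds with $J=\mathcal T$ for all free trajectories. A *$\gamma$-partition* divides $\mathcal T$ into intervals of length at least $n$, called cells, on each of which (6) holds for all neutral free trajectories. We write $\ell_t$ for the length of the cell containing $t$.

If $\Lambda$ has margin $\gamma$, then $\{\mathcal T\}$ is a $\gamma$-partition. Sparse outliers allow much shorter cells.

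**Lemma 2 (Sparse cells).** *There is an integer $L_0\ge n$, depending only on $(A,C)$, with the following property. If $r\ge1$ and an interval $J$ with $|J|\ge L_0r$ contains at most $r$ corrupted instants, then (6) holds on $J$ with $\gamma=1/2$ for all neutral free trajectories.*

*Proof.* Lemma 1 and (5) give $\|C\zeta_t\|_1\lesssim\langle\|C\zeta\|_1\rangle_J$ on $J$. For large $L_0$, the corrupted instants thus carry at most a quarter of $\sum_J\|C\zeta_t\|_1$. ∎

Call $t$ *critical* if $N_t(z)\le0$ for some $z$ with $Cz\ne0$. There are finitely many subsets of sensors. By compactness, some $\gamma_0\in(0,1/2]$ depending only on $C$ therefore satisfies

$$N_t(z)\ge\gamma_0\|Cz\|_1\quad\text{for all }z\text{ and all noncritical }t.\tag{7}$$

**Optimality conditions.** Put $q_t=2\lambda(\hat x_t-A\hat x_{t-1})$ for $0<t<T$, with $q_0=q_T=0$ and $e_T=Ae_{T-1}$. Then $\hat X$ minimizes (3) if and only if there are $u_t\in\tau_t\,\partial\|\cdot\|_1(Ce_t-f_t)$ such that

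$$e_{t+1}=Ae_t+\frac{q_{t+1}}{2\lambda}-w_t,\qquad q_t=A^\top q_{t+1}-C^\top u_t\qquad(t\in\mathcal T).\tag{8}$$

Multiplying $x,\hat x,w,f$ by $2\lambda$ reduces the problem to $\lambda=1/2$ and leaves $q,u$ unchanged. Our theorems are invariant under this scaling, so **we take $\lambda=1/2$ in the proofs** unless $\lambda$ is displayed.

We record four consequences of (8). First, summation by parts gives, for any sequence $z$,

$$\sum_tq_{t+1}^\top(z_{t+1}-Az_t)=-\sum_tu_t^\top Cz_t.\tag{9}$$

Both sides vanish when $z$ is free.

Second, a subgradient $u$ of the absolute value at $a'$ satisfies $ua\ge|a|-2\min(|a|,|a-a'|)$ for every real $a$. Use this outside $\Lambda$, and $ua\ge-|a|$ on $\Lambda$. For all $z\in\mathbb R^n$ we obtain

$$u_t^\top Cz\ge\tau_t\big[N_t(z)-K\min\{|z|,\ |e_t-z|+v_t\}\big].\tag{10}$$

Third, solve the recursion for $\Pi_-^\top q$ backward from $q_T=0$, and that for $\Pi_+^\top q$ forward from $q_0=0$. For the other components use $\|A^j\Pi_k\|\lesssim(1+|j|)^{m-1}$, $j\in\mathbb Z$. Since $\|u_t\|_\infty\le1$,

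$$|\Pi_\pm^\top q_t|\lesssim1,\qquad|q_j|\lesssim(1+|j-t|)^m(1+|q_t|).\tag{11}$$

Fourth, introduce

$$\zeta_t^-=A^t\Pi_-e_0,\qquad\zeta_t^+=A^{t-T+1}\Pi_+e_{T-1},\qquad\tilde w_t=\sum_j\rho^{|t-j|}|w_j|,$$

$$g_t^k=|\Pi_ke_t|+|\Pi_k^\top q_{t+1}|^2,\qquad g_t=\sum_{k=1}^mg_t^k.$$

Variation of constants bounds $|\Pi_\pm e_t-\zeta_t^\pm|$ by $K\sum_j\rho^{|t-j|}|q_{j+1}-w_j|$. With (11), this yields

$$|\Pi_\pm e_t-\zeta_t^\pm|\lesssim1+|q_{t+1}|+\tilde w_t,\qquad|e_t-\zeta_t^--\zeta_t^+|\lesssim1+g_t+\tilde w_t.\tag{12}$$

The next lemma controls $g$ and is the central step of the analysis. Its proof is in Appendix A. For $s\in\mathcal T$ and an integer $R\ge0$, let $J_R=[s-R,s+R]\cap\mathcal T$.

**Lemma 3 (Local estimate).** *Let $\lambda=1/2$, and fix a minimizer of (3) and a $\gamma$-partition. Let $\mathcal U\subset\mathcal T$ be such that $\tau_t=1$ on $\mathcal U$ and all entries at instants outside $\mathcal U$ belong to $\Lambda$. Put*

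$$\sigma_t=1+\ell_t^{2m}+|w_t|^2+\tilde w_t+v_t+\mathbf 1_{\mathcal U}(t)\big(|\zeta_t^-|+|\zeta_t^+|\big).$$

*Let $s\in\mathcal T$, $M\ge1$ and $B\ge M^{2m}$. If $\langle\sigma\rangle_{J_R}\le B$ for all $R\ge M$, then $\langle g\rangle_{J_R}\lesssim B$ for all $R\ge0$.*

### B. Characterization of the resilience property

Given a $\gamma$-partition, let $\chi_t=1$ if the cell of $t$ contains a critical instant, and $\chi_t=0$ otherwise. Define

$$b_t=\lambda|w_t|^2+v_t+\chi_t\frac{\ell_t^{2m}}\lambda,\qquad b_s^*=\max_{J\ni s}\langle b\rangle_J,$$

where $J$ ranges over the subintervals of $\mathcal T$.

**Theorem 1 (Pointwise bound on the estimation error).** *Let $(A,C)$ be observable and $0<\gamma\le1/2$. There is $K=K(A,C,\gamma)$ such that, for all $T\ge n$, all $\lambda>0$, every $\Lambda$ with margin $\gamma$ and every $\gamma$-partition, each estimate returned by $\Psi$ satisfies*

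$$|\hat x_s-x_s|\le K\Big(b_s^*+\sqrt{b_s^*/\lambda}\Big)\qquad\text{for all }s\in\mathcal T.\tag{13}$$

*Proof.* We may assume $\gamma\le\gamma_0$. By (7), the cells without critical instants can be subdivided into cells of length in $[n,2n)$. This leaves $b$ unchanged and ensures $\ell_t^{2m}\lesssim1+b_t$.

Put $B_s=1+b_s^*$. Extending an interval containing $t$ until it contains $s$ shows that

$$b_t^*\le(1+|t-s|)\,b_s^*.\tag{14}$$

*Step 1: $|e_s|+|q_{s+1}|^2\lesssim B_s$ for all $s$.*

Let $J\ni s$ be an interval. For each shift $j$ we have $\sum_{t\in J}|w_{t+j}|\lesssim(|J|+|j|)B_s$, with $w=0$ outside $\mathcal T$. Hence $\langle\tilde w\rangle_J\lesssim B_s$. If $a=\min J$, then $s+1\le(a+1)|J|$, so

$$\langle\rho^t\rangle_J\lesssim\rho^a/|J|\lesssim1/(|J|+s).$$

Put $\alpha_-=|\zeta_0^-|$ and $\alpha_+=|\zeta_{T-1}^+|$. For an integer $1\le M\le T$ and $R\ge M$ we have $|J_R|\ge M$. Lemma 3 with $\mathcal U=\mathcal T$ therefore gives

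$$\langle g\rangle_{J_R}\lesssim B_s+M^{2m}+\frac{\alpha_-}{M+s}+\frac{\alpha_+}{M+T-1-s}\qquad(R\ge0).\tag{15}$$

To bound $\alpha_-$, apply (5), (6), (9) and (10) to the free trajectory $\zeta^-$:

$$\alpha_-\lesssim\sum_tN_t(\zeta_t^-)\lesssim\sum_t\min\{\rho^t\alpha_-,\ |e_t-\zeta_t^-|+v_t\}.$$

For a large enough constant $R_1$, the terms with $t>R_1$ are absorbed by the left side. We bound the others by (12) and by (15) with $s=0$ and $R=R_1$. The same argument applies to $\zeta^+$ at the other end. For some $K_2$ independent of $M$, this gives

$$\alpha_-\le K_2\Big(B_0+M^{2m}+\frac{\alpha_-}M+\frac{\alpha_+}T\Big),\qquad\alpha_+\le K_2\Big(B_{T-1}+M^{2m}+\frac{\alpha_+}M+\frac{\alpha_-}T\Big).$$

Suppose $T\ge M:=\lceil4K_2\rceil$. The second inequality gives $\alpha_+\le KB_{T-1}+\alpha_-/3$. Insert this in the first and use $B_{T-1}\le TB_0$ to obtain $\alpha_-\lesssim B_0$. Symmetrically, $\alpha_+\lesssim B_{T-1}$. By (14),

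$$\alpha_-\lesssim(1+s)B_s,\qquad\alpha_+\lesssim(T-s)B_s.$$

Hence $|\zeta_s^\pm|\lesssim B_s$, and (15) with $M=1$, $R=0$ gives $g_s\lesssim B_s$. The claim follows from (11) and (12).

If $T<\lceil4K_2\rceil$, then $|q_t|\lesssim1$ by (11), so $|e_t-A^te_0|\lesssim B_s$ for all $t$. Applying (5), (6), (9) and (10) to the free trajectory $A^te_0$ gives $|e_0|\lesssim B_s$, and the claim follows again.

*Step 2: small disturbances.*

Step 1 proves (13) when $b_s^*\ge1$. Otherwise take any $\beta\in(0,1]$ with $\beta\ge b_s^*$. It suffices to show that $|e_s|^2\lesssim\beta$.

Put $n'=2n+1$, $i=\lceil1/\beta\rceil$ and

$$\Phi_t=q_t^\top e_t,\qquad G_t=|q_{t+1}|^2+|Ce_t|^2+b_t.$$

By Step 1 and (14), $|e_t|+G_t\lesssim1$ on $J_{n+in'}$. On this interval,

$$\Phi_{t+1}-\Phi_t=q_{t+1}^\top(q_{t+1}-w_t)+u_t^\top Ce_t\ge cG_t-Kb_t.\tag{16}$$

At noncritical instants this follows from (7), (10) and $\|Ce_t\|_1\gtrsim|Ce_t|^2$. At critical instants it follows from $b_t\ge1$ and $|e_t|\lesssim1$.

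Observability on a window of $n$ instants containing $t$, together with (8), gives

$$|e_t|^2+|q_t|^2\lesssim\sum_{j\in\mathcal T,\ |j-t|\le n}G_j\qquad(t\in\mathcal T).$$

Let $S(R)=\sum_{t\in J_R}G_t$, and suppose $R+n'\le n+in'$. Sum (16) over

$$\max(0,s-R-n-1)\le t<\min(T,s+R+n+1).$$

Each boundary term either vanishes, since $\Phi_0=\Phi_T=0$, or is at most $K(S(R+n')-S(R))$. Thus

$$S(R)\le K\big(S(R+n')-S(R)\big)+K(R+1)\beta.$$

With $\theta=K/(K+1)<1$, this implies $S(R)\le\theta S(R+n')+(R+1)\beta$. Iterating $i$ times from $R=n$ yields $|e_s|^2\lesssim S(n)\lesssim\beta+i\theta^i\lesssim\beta$. ∎

**Comparison with (4).** Suppose $p_r<1/2$ with $r=|\Lambda|$. In the definition of $p_r$, take $Z$ with a single nonzero column $\delta z$ and let $\delta\to0$. The quadratic term becomes negligible, so any set of at most $r$ sensors carries at most the fraction $p_r$ of $\|Cz\|_1$. This forces $r<n_y/2$, however long the horizon is.

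It also shows that no instant is critical. Hence $\Lambda$ has margin $\gamma_0$, and Theorem 1 applies with $\chi\equiv0$. In this case (13) replaces the sum in (4) by a maximal average of the same terms. Under persistent bounded noise, the right side of (4) for the norm $\max_t|e_t|$ grows at least linearly in $T$, whereas (13) stays bounded.

**Unbounded dense noise.** The Hardy–Littlewood maximal inequality, $\sum_s(b_s^*)^2\lesssim\sum_tb_t^2$, turns (13) into

$$\langle|e|^2\rangle_{\mathcal T}\lesssim\lambda^{-2}+\langle b^2\rangle_{\mathcal T}.$$

The theorem is thus also informative for Gaussian noise, for example.

**Necessity of a positive margin.** The usual argument for $\ell_1$ regression applies. If $\Lambda$ has no positive margin, compactness gives a nonzero free $\zeta$ with $\sum_tN_t(\zeta_t)\le0$. Take $x=0$, with $y_{it}=2\Theta c_i^\top\zeta_t$ on $\Lambda$ and $y_{it}=0$ elsewhere. Suppose the minimizers stay bounded as $\Theta\to\infty$. For large $\Theta$, adding $\Theta\zeta$ to one of them increases $F$ by at most $\Theta\sum_tN_t(\zeta_t)\le0$. This produces unbounded minimizers, a contradiction.

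The following consequence allows a positive density of outliers.

**Corollary 1.** *Assume (2), and let $\Lambda$ have margin $\gamma$. Suppose that, for some integer $r\ge1$, every interval of at most $2L_0r$ instants contains at most $r$ corrupted ones. Then every estimate returned by $\Psi$ satisfies*

$$\max_t|e_t|\lesssim\varepsilon+\lambda\omega^2+\frac{r^{2m}}\lambda.\tag{17}$$

*Proof.* If $T<L_0r$, use the partition $\{\mathcal T\}$. Otherwise use cells with lengths in $[L_0r,2L_0r)$, as Lemma 2 permits. Conclude by (13) and $\sqrt{b_s^*/\lambda}\le b_s^*+1/\lambda$. ∎

### C. Exact order of the worst-case error

Consider all $(x_0,w,f)$ which satisfy (2) for some $\Lambda$ having margin $\gamma$ and at most $r$ corrupted instants. For an estimator $\mathcal E$, let $\mathcal R(\mathcal E)$ be the supremum of $\max_t|e_t|$ over these scenarios and over the estimates returned.

**Theorem 2 (Worst-case error and minimax optimality).** *Let $(A,C)$ be observable and $0<\gamma\le1/2$. There is $L_1=L_1(A,C)\ge L_0$ such that, for all $r\ge1$, $T\ge L_1r$, $\omega>0$, $\varepsilon\ge0$ and $\lambda>0$,*

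$$\mathcal R(\Psi)\asymp\varepsilon+\omega\min(\lambda\omega,T^m)+\frac{r^{2m}}\lambda,\tag{18}$$

$$\inf_{\mathcal E}\mathcal R(\mathcal E)\asymp\varepsilon+r^m\omega.\tag{19}$$

*The infimum is over all estimators, and its order is attained by $\Psi$ with $\lambda=r^m/\omega$.*

When all eigenvalues of $A$ lie on the unit circle, Lemma 2 shows that the margin condition is automatic here.

*Proof. Upper bounds.* Corollary 1 proves the upper bound in (18) when $\lambda\omega\le T^m$. Otherwise put $\lambda'=T^m/\omega<\lambda$ and

$$w_t'=w_t+\Big(\frac1{2\lambda'}-\frac1{2\lambda}\Big)q_{t+1}.$$

By (11) and $q_0=0$, we have $|q_t|\lesssim T^m$, so $|w_t'|\lesssim\omega$. The same $(e,q,u)$ solves (8) with $(\lambda',w')$ in place of $(\lambda,w)$. It is therefore the error of a minimizer for that problem, and Corollary 1 gives $|e_t|\lesssim\varepsilon+T^m\omega$ because $r\le T$. The choice $\lambda=r^m/\omega$ gives the upper bound in (19).

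*Test sequences.* By Lemma 4 in Appendix B, any interval $I$ of length $\ell$ supports a sequence $z$, lying in $V_m$ if $m\ge1$, such that

$$|z_t|\le1,\qquad|z_{t+1}-Az_t|\le\ell^{-m},\qquad\sum_t\|Cz_t\|_1\gtrsim\ell.\tag{20}$$

In particular, $\max_t|z_t|\gtrsim1$.

For a free $\zeta$ and $t\in[T/4,3T/4]$, we have $|\zeta_t|\lesssim\langle|\zeta|\rangle_{\mathcal T}$. This follows from Lemma 1 for the neutral components and from exponential decay for the other two. By (5), if $L_1$ is large, any outlier set occupying $r$ instants of $[T/4,3T/4]$ has margin $1/2$. In the next two parts, $I$ consists of $r$ such instants.

*Lower bound for all estimators.* Take $x=r^m\omega z$ and $f=-Cx$. This scenario is admissible and produces $y=0$, as does the zero scenario. Every estimator thus has error at least $cr^m\omega$ in one of the two.

Next take a free trajectory $x$ with $\max_t\|Cx_t\|_\infty=\varepsilon$, and again $f=-Cx$. The same comparison gives the lower bound $c\varepsilon$. This proves (19).

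*The term $r^{2m}/\lambda$.* Take $x=0$ and $f_{it}=\Theta\operatorname{sign}(c_i^\top z_t)$. By Corollary 1, the error is bounded independently of $\Theta$. For large $\Theta$ we therefore have $u_{it}=-\operatorname{sign}(c_i^\top z_t)$ whenever $c_i^\top z_t\ne0$.

The right side of (9) is then at least $cr$. By (20) and the Cauchy–Schwarz inequality, $\sum_t|q_t|^2\gtrsim r^{2m+1}$. Now apply (9) to $e$. Since $u_t^\top Ce_t\ge0$ outside $I$,

$$\sum_t|q_t|^2=-\sum_tu_t^\top Ce_t\lesssim r\max_t|e_t|.$$

Undoing the scaling gives $\max_t|e_t|\gtrsim r^{2m}/\lambda$.

*The term $\omega\min(\lambda\omega,T^m)$.* For $m=0$ it is covered by (19). Let $m\ge1$, and let an integer $M\ge1$ and $\theta>0$ be constants to be chosen. Let $\ell$ be the largest integer with $M\ell\le T$ and $\ell^m\le\theta\lambda\omega$. If $\ell=0$, then $\min(\lambda\omega,T^m)\lesssim1$ and (19) again suffices.

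Otherwise choose intervals $I\subset J\subset\mathcal T$ of lengths $\ell$ and $M\ell$. Take $f=0$ and $x=\eta z$, where $\eta=\omega\ell^m$ and $z$ satisfies (20). From $F(\hat X)\le F(0)\lesssim\ell\eta$ we obtain

$$\langle|\hat x_{t+1}-A\hat x_t|\rangle_J\lesssim\sqrt{\eta/\lambda}\le\sqrt\theta\,\omega,$$

with $\hat x_T=A\hat x_{T-1}$. Apply the first inequality of Lemma 1 to $\hat x$. With constants independent of $M$ and $\theta$,

$$\eta\lesssim\max_{t\in J}|\Pi_mx_t|\lesssim\max_t|e_t|+\frac\eta M+M^m\sqrt\theta\,\eta.$$

Choose $M$ large and then $\theta$ small. It follows that $\max_t|e_t|\gtrsim\eta\gtrsim\omega\min(\lambda\omega,T^m)$. ∎

### D. Removing the margin condition

A stable mode is visible mainly in the first samples, and an unstable mode in the last ones. A few outliers there can destroy the margin. Time-dependent weights are mentioned as a design option in [1], and weighting is a known remedy for leverage in $\ell_1$ regression [15]. The weights below spread each exponential mode over $H$ instants.

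Let $\rho_1<\dots<\rho_{\nu_-}$ be the distinct nonzero moduli of the stable eigenvalues. Put

$$\phi_-(t)=\prod_{j=1}^{\nu_-}\rho_j^{\min\{H,\ \max(jH-t,0)\}}.$$

Define $\nu_+$ and $\phi_+$ in the same way from the inverses of the unstable eigenvalues, and set

$$\tau_t=\phi_-(t)\,\phi_+(T-1-t).\tag{21}$$

**Theorem 3 (Tapered estimator).** *For every observable pair $(A,C)$ there are constants $\kappa,L_2,K$ with the following property. Let $r\ge1$, $H=\kappa r$, $T\ge L_2r$ and $\lambda>0$. Assume (2), and suppose that every interval of $L_2r$ instants contains at most $r$ corrupted ones. Then every minimizer of (3) with the weights (21) satisfies*

$$|e_t|\le K\Big(\varepsilon+\lambda\omega^2+\frac{r^{2m}}\lambda\Big)\qquad\text{whenever }\min(t,T-1-t)\ge(n+1)H.$$

*Proof.* Let $\kappa\ge n$ be an integer and put $L_2=8L_0(n+2)\kappa$. The implicit constants below do not depend on $\kappa$. Define

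$$t_0=\nu_-H+n,\qquad t_1=T-1-\nu_+H,\qquad\mathcal U=[t_0,t_1],$$

$$\alpha=|\zeta_{t_0}^-|+|\zeta_{t_1}^+|,\qquad B=\varepsilon+\omega^2+H^{2m}.$$

Then $|\zeta_t^-|\lesssim\alpha$ for $t\ge t_0$, and $|\zeta_t^+|\lesssim\alpha$ for $t\le t_1$.

Temporarily add to $\Lambda$ all entries at the instants outside $\mathcal U$. There are at most $(n+1)H$ such instants. Lemma 2, with $(n+2)H$ in place of $r$, provides a $\frac12$-partition with $\ell_t\lesssim H$. Thus $\sigma_t\lesssim B+\alpha$ for all $t$, and Lemma 3 and (12) give

$$|e_t-\zeta_t^--\zeta_t^+|\lesssim B+\alpha\qquad(t\in\mathcal T).\tag{22}$$

It remains to show that $\alpha\lesssim B$. For this we return to the original $\Lambda$.

Let $\zeta$ be $\zeta^-$ with its nilpotent component removed, so that $\zeta_t=\zeta_t^-$ for $t\ge n$. Put $S=\sum_t\tau_t\|C\zeta_t\|_1$. We claim that

$$\tau_t|\zeta_t|\lesssim S/H\qquad(t\le t_0).\tag{23}$$

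Let $\zeta^j$ be the spectral component of $\zeta$ associated with the modulus $\rho_j$. On $[(j-1)H,jH]$, the sequence $\tau_t\zeta_t^j$ is a neutral free trajectory of $A/\rho_j$. By Lemma 1 for that matrix, its norm there is at most $KH^{-1}\sum_t\tau_t|\zeta_t|$. This is at most $KS/H$, by (5) on windows of $n$ instants and the comparability of neighbouring weights.

At distance $i$ to the right of this segment, the bound is multiplied by at most $K(1+i)^n(\rho_j/\rho_{j+1})^i$, where $\rho_{\nu_-+1}=1$. To the left, for $j>1$, the factor is at most $K(1+i)^n(\rho_{j-1}/\rho_j)^i$. Both factors are bounded, and summing over $j$ proves (23).

Consider the instants which are corrupted, smaller than $n$, or at least $t_0$. By (23) and exponential decay after $t_0$, they contribute at most $K(r+n+1)S/H$ to $S$. This is at most $S/4$ for large $\kappa$. At all other instants, (10) and (22) give

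$$u_t^\top C\zeta_t\ge\tau_t\big[\|C\zeta_t\|_1-K(B+\alpha)\big].$$

Since $\sum_{t<t_0}\tau_t\lesssim1$, identity (9) yields $0\ge S/2-K(B+\alpha)$. By (23), $|\zeta_{t_0}^-|\lesssim(B+\alpha)/H$.

The same argument in reversed time applies to $\zeta^+$, which has no nilpotent component. Hence $\alpha\lesssim(B+\alpha)/\kappa$. Fixing $\kappa$ large gives $\alpha\lesssim B$, and (22) concludes the proof. ∎

For $m\ge1$ and $\lambda=r^m/\omega$, this bound is again of optimal order. Indeed, the instants covered include $[T/4,3T/4]$. Both lower bounds in the proof of (19) are realized there, provided the free trajectory is taken to be the real part of a unit-circle eigenmode.

An end zone of length proportional to $r$ cannot be avoided in general. Suppose $A$ has an eigenvalue $\mu$ with $0<|\mu|<1$, and corrupt the first $r$ instants. The corresponding mode, scaled to size $c\varepsilon$ at time $r$, is compatible with $y=0$. Every estimator then has worst-case error at least $c\varepsilon|\mu|^{t-r}$ at time $t\le r$.

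## IV. Worked Examples

The system simulated in [1] is

$$A=\begin{pmatrix}-0.11&-0.34\\-0.34&0.46\end{pmatrix},\qquad C=\begin{pmatrix}1.4&-0.94\end{pmatrix}.$$

It has one output, so (4) does not cover the twenty outliers used in that simulation. For a free trajectory, put $\eta_t=|C\zeta_t|$. The Cayley–Hamilton theorem gives $\eta_{t+2}\le0.35\,\eta_{t+1}+0.1662\,\eta_t$. Summing over $t\ge1$ and then using the case $t=0$, we find

$$0.4838\sum_{t\ge3}\eta_t\le0.5162\,\eta_2+0.1662\,\eta_1\le0.29\,(\eta_0+\eta_1+\eta_2).$$

Thus, for $T\ge3$, every outlier set avoiding the first three instants has margin $1/4$. Here $m=0$, and under (2) Theorem 1 gives $|e_t|\lesssim\varepsilon+\lambda\omega^2+1/\lambda$ at every instant, whatever the number of later outliers.

Now take $A=C=1$, for which $m=1$. Let $x=0$, and place a burst of $r$ large positive outliers, with $r$ even, at distance at least $r$ from both ends. Conditions (8) are solved by $u_t=-1$ on the burst, $u_t=1$ on the $r/2$ instants on each side, and $u_t=0$ elsewhere. The resulting peak error is exactly $r^2/(8\lambda)$, in agreement with (18).

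## V. Conclusion

Under a positive margin, the error of the estimator of [1] is controlled by time averages of the disturbances, with constants independent of the horizon. For bounded dense noise and horizons longer than a constant multiple of $r$, the largest unit-circle Jordan block fixes the cost of $r$ corrupted instants. That cost is of order $r^{2m}/\lambda$ for fixed $\lambda$, and tuning brings the total error to the minimax order $\varepsilon+r^m\omega$. Tapered weights give this upper bound for every observable system away from the ends of the horizon.

The constants are not computed, and they are not claimed to be uniform as an eigenvalue approaches the unit circle. The tuning also requires $r$ and $\omega$. Explicit constants and a data-driven choice of $\lambda$ are left for future work.

## Appendix

### A. Proof of Lemma 3

There is nothing to prove if $m=0$. We show by induction on $k=1,\dots,m$ that $\langle g^k\rangle_{J_R}\lesssim B$ for all $R\ge0$. At stage $k$, the smaller blocks are treated as noise. Put

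$$\Pi=\Pi_k+\dots+\Pi_m,\qquad\bar e_t=\Pi e_t,\qquad\bar q_t=\Pi^\top q_t,\qquad d_t=q_{t+1}-w_t,$$

$$\sigma_t'=\sigma_t+\sum_{j<k}g_t^j,\qquad G_t=g_t+\sigma_t,\qquad\Phi_t=q_t^\top\Pi e_t.$$

By the induction hypothesis, $\langle\sigma'\rangle_{J_R}\lesssim B$ for $R\ge M$. From the definitions and (11),

$$G_t\asymp|\bar e_t|+|\bar q_{t+1}|^2+\sigma_t',\qquad|d_t-\bar q_{t+1}|\lesssim\sqrt{\sigma_t'},\qquad|d_t|^2\lesssim G_t.\tag{24}$$

*Step 1: energy inequality.* Since $\Pi$ commutes with $A$, (8) gives

$$\Phi_{t+1}-\Phi_t=\bar q_{t+1}^\top d_t+u_t^\top C\bar e_t.$$

On $\mathcal U$, (12) gives $|e_t-\bar e_t|\lesssim\sigma_t'+|\bar q_{t+1}|$. By (10),

$$u_t^\top C\bar e_t\ge N_t(\bar e_t)-K(\sigma_t'+|\bar q_{t+1}|).$$

This also holds outside $\mathcal U$, where $N_t(\bar e_t)=-\|C\bar e_t\|_1$.

On a cell $I$, let $\zeta$ be the neutral free trajectory which equals $\bar e$ at the first instant. Variation of constants gives $\sum_I|\bar e_t-\zeta_t|\lesssim|I|^m\sum_I|d_t|$. Since $N_t$ is Lipschitz, (5) and (6) imply

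$$\sum_IN_t(\bar e_t)\ge c\sum_I|\bar e_t|-K\sum_I\ell_t^m|d_t|.$$

Combine these relations with (24) and $1\le\ell_t^m\le\sqrt{\sigma_t'}$. For any interval $[a,a')$ which is a union of cells,

$$\Phi_{a'}-\Phi_a\ge\sum_{a\le t<a'}\Big(|\bar q_{t+1}|^2+c|\bar e_t|-K\sqrt{\sigma_t'}\,|\bar q_{t+1}|-K\sigma_t'\Big).$$

Young's inequality then yields

$$\sum_{a\le t<a'}G_t\lesssim|\Phi_a|+|\Phi_{a'}|+\sum_{a\le t<a'}\sigma_t'.\tag{25}$$

*Step 2: passing to a smaller scale.* We claim that there is a constant $K_1\ge1$ such that $\langle G\rangle_{\mathcal T}\le K_1B$ and, whenever $\Gamma\ge B$ and $R\ge K_1\Gamma^{1/(2k)}$,

$$\langle G\rangle_{J_{4R}}\le\Gamma\quad\Longrightarrow\quad\langle G\rangle_{J_R}\le K_1B+K_1\frac{\Gamma^{1+1/(2k)}}R.\tag{26}$$

The first assertion is (25) with $\Phi_0=\Phi_T=0$.

For (26), note that $R\ge M$. Put $\Gamma'=9(m+1)\Gamma$ and $H_j=\lceil(\Gamma')^{1/(2j)}\rceil$ for $k\le j\le m$. If $K_1$ is large, then $H_j\le R$.

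If $s+4R\ge T$, set $a'=T$. Otherwise, for $t\in(s+2R,s+3R]$, consider the windows $W_j(t)=[t-H_j,t+H_j]$, which lie in $(s+R,s+4R]$. We have $\sum_{J_{4R}}G\le9R\Gamma$. Averaging over the $R$ values of $t$ shows that one of them satisfies

$$G_t+\sum_{j=k}^m\langle G\rangle_{W_j(t)}\le\Gamma'.$$

Let $a'$ be the first instant of the cell containing this $t$. Since $\ell_t^{2m}\le G_t\le\Gamma'$, the instant $a'$ belongs to every $W_j(t)$.

Apply Lemma 1 on $W_j(t)$ to the blocks of size $j$. The window length is of order $\Gamma^{1/(2j)}$, so (24) gives $P\lesssim\Gamma$ and $Q\lesssim\sqrt\Gamma$. Therefore

$$|\Phi_{a'}|\le\sum_{j=k}^m|q_{a'}^\top\Pi_je_{a'}|\lesssim\sum_{j=k}^m\Gamma^{1+1/(2j)}\lesssim\Gamma^{1+1/(2k)}.$$

On the left, set $a=0$ if $s-4R<0$. Otherwise choose $a$ by the same procedure, starting from $t\in[s-3R,s-2R)$. In all cases $J_R\subset[a,a')\subset J_{4R}$. Moreover $|J_{4R}|\le4|J_R|$, and $|J_R|\ge R$ unless $a=0$ and $a'=T$. Dividing (25) by $|J_R|$ proves (26).

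*Step 3: iteration.* Take $\Gamma=2K_1B$ and $R_0=\lceil2K_1\Gamma^{1/(2k)}\rceil$. For $R\ge R_0$, the right side of (26) is at most $\Gamma$. The inequality $\langle G\rangle_{J_R}\le\Gamma$ holds for $R=4^iR_0$ with $i$ large, because then $J_R=\mathcal T$. By (26) it holds for every $i\ge0$. Consequently $\langle G\rangle_{J_R}\le4\Gamma$ for all $R\ge R_0$.

Finally, $|J_{R_0}|^k\lesssim\sqrt B$. Lemma 1 on $J_{R_0}$ gives $g_t^k\lesssim B$ at every instant of that interval. This covers the radii $R<R_0$ and completes the induction. ∎

### B. Additional elements to the proof of Theorem 2

**Lemma 4.** *For every interval $I$ of length $\ell\ge1$, there is a real sequence $(z_t)_{t\in\mathbb Z}$ which vanishes outside $I$ and satisfies (20). If $m\ge1$, it can be taken in $V_m$.*

*Proof.* It suffices to obtain (20) up to constants and then rescale. If $m=0$ or $\ell$ is bounded by a constant, take $z_t=\xi$ on $I$, for a fixed $\xi$ with $C\xi\ne0$. When $m\ge1$, observability allows $\xi\in V_m$.

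In the remaining case, shift time so that $I=[0,\ell)$. In the complexification of $V_m$, choose a Jordan chain

$$A\xi_0=\mu\xi_0,\qquad A\xi_j=\mu(\xi_j+\xi_{j-1})\quad(1\le j<m),$$

taken real if $\mu$ is real. Let $\varphi$ be a fixed smooth function supported in $[1/4,3/4]$ and equal to one on $[1/3,2/3]$. Put $\varphi_t=\varphi(t/\ell)$, let $\nabla$ be the forward difference, and define

$$z_t=\operatorname{Re}\Big(\mu^t\sum_{j<m}(\nabla^j\varphi)_t\,\xi_j\Big).$$

For large $\ell$ this sequence is supported in $I$, and

$$z_{t+1}-Az_t=\operatorname{Re}\big(\mu^{t+1}(\nabla^m\varphi)_t\,\xi_{m-1}\big).$$

Since $|\nabla^j\varphi|\lesssim\ell^{-j}$, the first two bounds in (20) follow.

On $[\ell/3,2\ell/3-m]$, the sequence equals the free trajectory $\operatorname{Re}(\mu^t\xi_0)$. Its norm is bounded below: this is clear for real $\mu$, and otherwise the real and imaginary parts of $\xi_0$ are linearly independent. The third bound follows from (5). ∎
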